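\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools,cite,microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}
\allowdisplaybreaks

\begin{document}

\title[Simulation Rates for Lexicographic Graph Powers]
{Simulation Rates and Related Graph Invariants for Lexicographic Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For finite simple graphs \(G\) and \(H\), with \(H\) not complete, this paper
determines the least asymptotic ratio \(n/m\) at which the \(m\)-th
lexicographic power of \(G\) maps into the \(n\)-th lexicographic power of
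\(H\) with nonadjacency preserved. Monotone invariants that are multiplicative
under lexicographic products, such as the Lov\'{a}sz theta function and the
fractional Haemers number, give lower bounds on this simulation rate. It is
shown that the best of all such bounds can be too small by an arbitrarily large
factor. An exact duality theorem is proved instead, in terms of a one-parameter
family of invariants that are multiplicative up to a constant factor. As a
consequence, the rate is computable to any prescribed accuracy. It is
nevertheless undecidable whether the rate is at most one, even for graphs built
from the cycles of lengths five and seven by disjoint unions, joins, and
lexicographic products. The same question is decidable when \(G\) is
vertex-transitive. This follows from a formula for the exponential growth of
the independence number of the strong product of two lexicographic powers,
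which shows that the growth factor is always algebraic. The rate is found in
closed form for every pair of odd cycles of length at least five, and an open
problem on three strong factors is posed.
\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}

The \emph{lexicographic product} \(G\circ H\) of two finite simple graphs is
obtained by substituting a copy of \(H\) for each vertex of \(G\). Its powers
have a simple description: the vertices of \(G^{\circ m}\) are the words of
length \(m\) over \(V(G)\), and two distinct words are adjacent exactly when
their letters at the first position of disagreement are adjacent in \(G\). If
adjacency means confusability, as in zero-error information theory
\cite{Shannon56}, then \(G^{\circ m}\) describes an alphabet organized in \(m\)
levels of classes and subclasses. Whether two symbols can be told apart is
decided at the coarsest level that separates them.

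Sason \cite{Sason26} studied graph invariants in this setting. The independence
number \(\alpha\), the Lov\'{a}sz theta function \(\vartheta\), and the
fractional Haemers number \(\mathcal H_f\) are multiplicative under
lexicographic products; see \cite{GellerS75,Fritz21,Sason26} and the references
there. The Shannon capacity \(\Theta\) is not, but it is shown in
\cite{Sason26} to satisfy \(\Theta(G^{\circ m})=\Theta(G)^m\). Thus, all four
invariants grow exactly geometrically along lexicographic powers.

Each of these identities is an obstruction to simulating one hierarchical
alphabet by another. Write \(X\leq Y\) if some map \(V(X)\to V(Y)\) sends
distinct nonadjacent vertices to distinct nonadjacent vertices. Such a map, a
\emph{cohomomorphism}, transmits a source with confusability graph \(X\) over a
channel with confusability graph \(Y\) without confusing distinguishable
symbols. For a graph \(H\) that is not complete, define the
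\emph{simulation rate}
\begin{align}
\label{eq: rate}
R(G,H)\coloneqq\lim_{m\to\infty}\frac1m\,
\min\bigl\{n\geq0: G^{\circ m}\leq H^{\circ n}\bigr\}.
\end{align}
It counts the channel levels needed per source level. The minimum is
subadditive in \(m\), so the limit exists and equals the infimum. Since the
four invariants are monotone under \(\leq\),
\begin{align}
\label{eq: invariant bound}
R(G,H)\geq\frac{\log f(G)}{\log f(H)},
\qquad f\in\{\alpha,\Theta,\vartheta,\mathcal H_f\}.
\end{align}
We ask whether obstructions of this kind account for the rate, and, if they do
not, what the rate is.

Two extreme cases are classical. Let \(E_d\) be the edgeless graph on \(d\)
vertices, and let \(\alpha^*\) denote the fractional clique cover number. The
multiplicativity of \(\alpha\) \cite{GellerS75} gives
\(R(E_2,H)=1/\log_2\alpha(H)\), and the growth of the chromatic number along
lexicographic powers \cite{HellR82} gives \(R(G,E_2)=\log_2\alpha^*(G)\). To
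our knowledge, the general case has not been considered.

\begin{example}
\label{example: intro}
Theorem~\ref{theorem: odd cycles} gives
\(R(C_7,C_5)=\log_2\frac72\approx1.807\). The best bound in
\eqref{eq: invariant bound} is \(\log_23\approx1.585\), which comes from
\(\alpha\). The other three invariants are at most \(\frac72\) on \(C_7\) and
at least \(\sqrt5\) on \(C_5\), so they give less than \(1.56\).
\end{example}

The closest earlier work concerns strong powers. There, the reciprocal of the
corresponding rate is the graph information ratio of Wang and Shayevitz
\cite{WangS17}; see also \cite{Fritz17}. Zuiddam's duality theorem
\cite{Zuiddam19}, in the form of \cite[Theorem~2.7]{Fritz21}, shows that this
ratio is determined by the monotone invariants that are multiplicative under
strong products. The structure of these invariants and of the asymptotic order
is studied in \cite{Vrana21,deBoerBZ24,LuchnikovWZ25}. That theory is
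commutative, and it does not apply to the lexicographic product. It also gives
no algorithm for the ratio, which contains the Shannon capacity as a special
case.

The purpose of this paper is to determine \(R(G,H)\) for all \(G\) and all
noncomplete \(H\). The main result, Theorem~\ref{theorem: duality}, states that
\begin{align*}
R(G,H)=\max_{\alpha(H)\leq\mu\leq\alpha^*(H)}
\frac{\log\lambda_{H,\mu}(G)}{\log\mu}.
\end{align*}
The invariants \(\lambda_{H,\mu}\) are defined through a Kraft inequality for
variable-length codes over \(H\). They are monotone, they grow exactly
geometrically along lexicographic powers, and they are multiplicative up to a
factor of \(\mu^2\). This factor cannot simply be dropped from the theory. By
Theorem~\ref{theorem: reversal}, the rate can be arbitrarily large for pairs on
which every multiplicative invariant takes equal values. The logarithm of
\(\lambda_{H,\mu}\) is a homogeneous quasimorphism; for the relation between
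quasimorphisms and relative growth in ordered groups, see
\cite{EliashbergP00,BenSimonH12}.

The duality theorem yields an algorithm that approximates \(R(G,H)\) to any
accuracy (Theorem~\ref{theorem: computability}). By contrast, no algorithm
decides whether \(R(G,H)\leq1\), that is, whether
\(G^{\circ m}\leq H^{\circ(m+o(m))}\) (Theorem~\ref{theorem: undecidability}).

We also study two uses of lexicographic channels. The multiplicative gaps in
\cite{Sason26} rest on lower bounds for independence numbers of strong squares
of lexicographic products. Theorem~\ref{theorem: two factors} determines the
exact growth of \(\alpha(F^{\circ m}\boxtimes H^{\circ n})\), for any graphs
\(F\) and \(H\) and along any fixed rational ratio \(n/m\), by a finite system
of inequalities. The growth factor is an algebraic number. It follows that the
inequality \(R(G,H)\leq1\) is decidable when \(G\) is vertex-transitive.

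The paper is organized as follows. Section~\ref{section: preliminaries} gives
the background and a recursion for independence numbers.
Section~\ref{section: invariants} constructs the invariants
\(\lambda_{H,\mu}\), and Section~\ref{section: duality} proves the duality
theorem and its consequences. Section~\ref{section: two factors} treats strong
products of two lexicographic powers, vertex-transitive sources, and odd
cycles. Section~\ref{section: undecidability} proves the undecidability result,
and Section~\ref{section: open problem} poses an open problem.

\section{Preliminaries}
\label{section: preliminaries}

\subsection{Cohomomorphisms and lexicographic products}

All graphs are finite, simple, and nonempty. We write \(x\sim y\) for adjacency
and \(x\perp y\) if \(x\) and \(y\) are distinct and nonadjacent. Thus,
\begin{align*}
(x,y)\perp(x',y')\ \text{in }X\circ Y
&\iff x\perp x'\ \text{ or }\ (x=x'\text{ and }y\perp y'),\\
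(x,y)\perp(x',y')\ \text{in }X\boxtimes Y
&\iff x\perp x'\ \text{ or }\ y\perp y'.
\end{align*}
The lexicographic product is associative and commutes with complementation. We
set \(X^{\circ0}=K_1\), \(|X|=|V(X)|\), and \([d]=\{1,\ldots,d\}\). The symbols
\(+\) and \(\vee\) denote disjoint union and join, and \(dX=E_d\circ X\). By
linear-programming duality, \(\alpha^*(X)\) is the largest total weight of a
nonnegative function on \(V(X)\) that gives each clique weight at most one.

The first three items below follow directly from the definitions. The fourth
holds because a perfect graph \(X\) is covered by \(\alpha(X)\) cliques.

\begin{lemma}
\label{lemma: basic}
The following statements hold.
\begin{enumerate}
\item If \(X\leq X'\) and \(Y\leq Y'\), then \(X\circ Y\leq X'\circ Y'\) and
\(\alpha(X\boxtimes Y)\leq\alpha(X'\boxtimes Y')\). Also, \(X\leq X\circ Y\)
and \(Y\leq X\circ Y\).
\item The product \(\circ\) distributes from the right over \(+\) and \(\vee\),
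and \(X\circ(Y+Z)\leq X\circ Y+X\circ Z\). In particular,
\(X\circ E_d\leq E_d\circ X\).
\item \(X\vee Y\leq Z\) if and only if \(X\leq Z\) and \(Y\leq Z\).
\item If \(X\) is perfect, then \(X\leq E_{\alpha(X)}\).
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lemma: catalyst}
Let \(H\) be noncomplete. If
\(G^{\circ m}\circ E_b\leq E_b\circ H^{\circ n}\) for some \(m,b\geq1\), then
\(R(G,H)\leq n/m\).
\end{lemma}

\begin{proof}
Applying the hypothesis \(k\) times, and using \(E_b\leq H^{\circ b}\), gives
\[
G^{\circ km}\leq G^{\circ km}\circ E_b\leq E_b\circ H^{\circ kn}
\leq H^{\circ(kn+b)}.
\]
Now let \(k\to\infty\).
\end{proof}

\subsection{Fractional covers}

For a nonzero function \(w\colon V(X)\to\mathbb Z_{\geq0}\), let \(X^w\) be the
graph obtained by substituting \(w(x)\) pairwise nonadjacent vertices for each
vertex \(x\). Recording the images of these vertices shows that
\begin{equation}
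\label{eq: blow-up}
X^w\leq Y\iff
\begin{array}{l}
\text{some independent set in }\ov X\boxtimes Y\text{ has exactly}\\
w(x)\text{ elements with first coordinate }x,\text{ for all }x.
\end{array}
\end{equation}

\begin{definition}
A \emph{fractional cover} of \(X\) is a finite family of pairs \((r_l,w_l)\)
with \(r_l\geq0\) and \(\sum_lr_lw_l(x)\geq1\) for all \(x\). Let
\(\tau(X|Y)\) be the minimum of \(\sum_lr_l\) over the fractional covers in
which \(X^{w_l}\leq Y\) for every \(l\).
\end{definition}

This is a finite linear program with integer data. Up to notation, its value is
the relative fractional independence number of Alipour, Gohari, and Taki
\cite{AlipourGT23}, to whom Item~3 below is due. We prove all the properties
that are needed.

\begin{lemma}
\label{lemma: tau}
The following statements hold.
\begin{enumerate}
\item If \((r_l,w_l)\) is a fractional cover of \(X\) and \(X^{w_l}\leq Y_l\),
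then, for all graphs \(A,B,Y\),
\[
\tau(B\circ X\circ A\,|\,Y)\leq\sum_lr_l\,\tau(B\circ Y_l\circ A\,|\,Y).
\]
\item If \(H\) is noncomplete, \(m\geq1\), and
\(\tau(G^{\circ m}|H^{\circ n})\leq1\), then \(R(G,H)\leq n/m\).
\item If \(X\) is vertex-transitive, then
\(\tau(X|Y)=|X|/\alpha(\ov X\boxtimes Y)\).
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let \(\varphi_l\) be a cohomomorphism from \(X^{w_l}\) to \(Y_l\), and
denote the copies of \(x\) by \((x,k)\). For a function \(u\) on
\(B\circ Y_l\circ A\), put
\[
\hat u(b,x,a)=\sum_{k=1}^{w_l(x)}u\bigl(b,\varphi_l(x,k),a\bigr).
\]
The map induced by \(\varphi_l\) shows that
\((B\circ X\circ A)^{\hat u}\leq(B\circ Y_l\circ A)^u\) whenever
\(\hat u\neq0\). Under \(u\mapsto\hat u\), a fractional cover of
\(B\circ Y_l\circ A\) becomes a family that covers each \((b,x,a)\) at least
\(w_l(x)\) times. Multiply its weights by \(r_l\) and sum over \(l\).

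(2) Take an optimal cover of \(X=G^{\circ m}\) whose weights are rational, with
common denominator \(b\). Then
\(X\circ E_b\leq\sum_l(br_l)X^{w_l}\leq E_b\circ H^{\circ n}\), and
Lemma~\ref{lemma: catalyst} applies.

(3) By \eqref{eq: blow-up}, the largest value of \(\sum_xw(x)\) subject to
\(X^w\leq Y\) is \(\alpha(\ov X\boxtimes Y)\). This gives the lower bound.
Averaging a maximizer over the automorphisms of \(X\) gives the upper bound.
\end{proof}

\subsection{Strong products of two lexicographic products}

A \emph{line} in \(F\boxtimes H\) is either a \emph{row} \(\{u\}\times W\) or a
\emph{column} \(U\times\{w\}\), where \(U\) and \(W\) are nonempty. A single
vertex may be designated as either. A \emph{line system} is a family of
pairwise disjoint lines with no edge of \(F\boxtimes H\) between two of them.
It has at most \(\alpha(F\boxtimes H)\) members. We write \(F[U]\) for the
subgraph induced by \(U\).

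\begin{lemma}
\label{lemma: lines}
Suppose that \(S\subseteq V(F)\times V(H)\) contains no pairs \((u,w)\) and
\((u',w')\) with \(u\sim u'\) and \(w\sim w'\). Then the connected components
of \((F\boxtimes H)[S]\) form a line system.
\end{lemma}

\begin{proof}
Every edge in \(S\) changes exactly one coordinate. If \((u,w)\) had neighbors
\((u',w)\) and \((u,w')\) in \(S\), these two would violate the hypothesis.
Hence all the edges of a component change the same coordinate.
\end{proof}

\begin{proposition}
\label{proposition: recursion}
For all graphs \(F,H,A,B\), the number
\(\alpha\bigl((F\circ A)\boxtimes(H\circ B)\bigr)\) is the maximum, over the
line systems in \(F\boxtimes H\), of
\begin{align}
\label{eq: recursion}
\sum_{\text{rows }\{u\}\times W}\alpha\bigl(A\boxtimes(H[W]\circ B)\bigr)
+\sum_{\text{columns }U\times\{w\}}\alpha\bigl((F[U]\circ A)\boxtimes B\bigr).
\end{align}
In particular,
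\begin{align}
\label{eq: supermultiplicative}
\alpha\bigl((F\circ A)\boxtimes(H\circ B)\bigr)
&\geq\alpha(F\boxtimes H)\,\alpha(A\boxtimes B),\\
\label{eq: crude}
\alpha\bigl((F\circ A)\boxtimes(H\circ B)\bigr)
&\leq\alpha(F\boxtimes H)\,
\max\bigl\{\alpha(A\boxtimes(H\circ B)),\,\alpha((F\circ A)\boxtimes B)\bigr\}.
\end{align}
\end{proposition}

\begin{proof}
The \emph{shadow} of an independent set \(I\) is the set of pairs \((u,w)\)
such that \(((u,a),(w,b))\in I\) for some \(a,b\). It satisfies the hypothesis
of Lemma~\ref{lemma: lines}, and the part of \(I\) above each of its lines is
bounded by the corresponding term of \eqref{eq: recursion}. Conversely,
vertices above different lines of a line system are nonadjacent, so maximum
independent sets above the lines can be united. A system of single vertices
gives \eqref{eq: supermultiplicative}, and the bound on the number of lines
gives \eqref{eq: crude}.
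\end{proof}

\section{Quasi-multiplicative invariants for lexicographic graph products}
\label{section: invariants}

\begin{definition}
A real graph invariant \(f\) is \emph{quasi-multiplicative} if it is monotone
under \(\leq\), satisfies \(f(E_d)=d\) and \(f(X^{\circ m})=f(X)^m\), and there
is a constant \(K\) such that
\[
K^{-1}f(X)f(Y)\leq f(X\circ Y)\leq Kf(X)f(Y)\qquad\text{for all }X,Y.
\]
\end{definition}

Fix a noncomplete graph \(H\), and put \(\alpha_0=\alpha(H)\geq2\) and
\(\alpha_1=\alpha^*(H)\). For finite words \(s,t\) over \(V(H)\), write
\(s\perp t\) if neither is a prefix of the other and their letters at the first
disagreement are nonadjacent. Suppose that the words of a finite set are
pairwise in this relation. Then the set is prefix-free, and at most
\(\alpha_0\) letters follow any given prefix. Hence it satisfies Kraft's
inequality
\begin{align}
\label{eq: Kraft}
\sum_s\alpha_0^{-|s|}\leq1.
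\end{align}

\begin{definition}
An \emph{\(X\)-code} is a finite set \(\mathcal C\) of pairs \((x,s)\), where
\(x\in V(X)\) and \(s\) is a possibly empty word over \(V(H)\), such that any
two distinct pairs \((x,s),(x',s')\) with \(x=x'\) or \(x\perp x'\) satisfy
\(s\perp s'\). For \(\mu\geq\alpha_0\), a function
\(p\colon V(X)\to[0,\infty)\) is \emph{\(\mu\)-admissible} if
\[
\sum_{(x,s)\in\mathcal C}p(x)\,\mu^{-|s|}\leq1
\qquad\text{for every \(X\)-code }\mathcal C.
\]
Let \(c_\mu(X)\) be the maximum of \(\sum_xp(x)\) over all such \(p\).
\end{definition}

The code consisting of \(x\) and the empty word gives \(p(x)\leq1\), so the
admissible functions form a compact set.

\begin{lemma}
\label{lemma: c}
Let \(\mu\geq\alpha_0\).
\begin{enumerate}
\item \(\alpha(X)\leq c_\mu(X)\leq\alpha^*(X)\), with equality on the right if
\(\mu\geq\alpha_1\). Moreover, \(c_\mu(H)\leq\mu\).
\item If \(X\leq X'\), then \(c_\mu(X)\leq c_\mu(X')\).
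\item The function \(\mu\mapsto c_\mu(X)\) is nondecreasing and
right-continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The indicator of an independent set is admissible by \eqref{eq: Kraft}.
Assigning the empty word to all the vertices of a clique gives a code, so
\(c_\mu(X)\leq\alpha^*(X)\). The code \(\{(h,h):h\in V(H)\}\) gives
\(c_\mu(H)\leq\mu\).

Now let \(\mu\geq\alpha_1\), and let \(p\) give each clique of \(X\) weight at
most one. Choose independent random cliques \(Q_1,Q_2,\ldots\) of \(H\), each
containing any given vertex with probability at least \(1/\alpha_1\). Call a
pair \((x,s)\) of a code \emph{captured} if \(s_i\in Q_i\) for all
\(i\leq|s|\). Two captured pairs cannot satisfy \(s\perp s'\), so their first
coordinates are distinct and adjacent. Their total \(p\)-weight is therefore at
most one. Taking expectations shows that \(p\) is admissible.

(2) If \(\varphi\) is a cohomomorphism and \(\mathcal C'\) is an \(X'\)-code,
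then \(\{(x,s):(\varphi(x),s)\in\mathcal C'\}\) is an \(X\)-code. Hence the
pushforward of an admissible function is admissible.

(3) The compact sets of admissible functions increase with \(\mu\), and the set
for \(\mu\) is the intersection of the sets for \(\nu>\mu\).
\end{proof}

The next result is the key to the duality theorem. Its constant depends on
neither of the two factors.

\begin{proposition}
\label{proposition: quasi}
For all graphs \(X,A\) and all \(\mu\geq\alpha_0\),
\begin{align}
\label{eq: quasi}
\mu^{-1}c_\mu(X)\,c_\mu(A)\leq c_\mu(X\circ A)\leq c_\mu(X)\,c_\mu(A).
\end{align}
\end{proposition}

\begin{proof}
We establish the two bounds in turn.

\step{Upper bound.}
Let \(\mathcal C\) be an \(X\)-code and \(\mathcal D\) an \(A\)-code. The pairs
\(((x,a),st)\), with \((x,s)\in\mathcal C\) and \((a,t)\in\mathcal D\), are
distinct and form an \((X\circ A)\)-code. Indeed, consider two choices whose
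vertices in \(X\circ A\) are equal or nonadjacent. If \((x,s)\neq(x',s')\),
then \(s\perp s'\), and otherwise \(t\perp t'\).

Let \(p\) be admissible for \(X\circ A\). It follows that
\(a\mapsto\sum_{(x,s)\in\mathcal C}p(x,a)\mu^{-|s|}\) is admissible for \(A\),
so its total is at most \(c_\mu(A)\). Since \(\mathcal C\) is arbitrary,
\(x\mapsto\sum_ap(x,a)/c_\mu(A)\) is admissible for \(X\). This proves the
upper bound.

\step{Lower bound.}
Let \(t^-\) denote the word \(t\) without its last letter, with \(t^-\) empty
if \(t\) is empty. We claim that every \((X\circ A)\)-code \(\mathcal C\) maps
onto an \(X\)-code \(\mathcal D\) in such a way that each \(((x,a),s)\) is sent
to a pair \((x,t)\) for which \(t^-\) is a prefix of \(s\). The proof is by
induction on the largest length of a word in \(\mathcal C\).

Suppose first that some vertex \((x,a)\) carries the empty word. Then no vertex
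\((x',a')\) with \(x'\perp x\) occurs in \(\mathcal C\). Send all the elements
with \(X\)-coordinate \(x\) to the pair formed by \(x\) and the empty word.
This pair is compatible with the images of all the other elements. After doing
this for every such \(x\), we may assume that all the words are nonempty.

Let \(S\) be the set of pairs \((x,h)\) such that \(\mathcal C\) has an element
\(((x,a),s)\) in which \(s\) starts with \(h\). No two pairs in \(S\) satisfy
both \(x\perp x'\) and \(h\sim h'\). By Lemma~\ref{lemma: lines}, the
components of \(S\) in \(\ov X\boxtimes H\) form a line system. We treat each
line separately.
\begin{itemize}
\item For a row, choose one of its members \((x,h)\). Send all the elements
above the row to \((x,h)\), where \(h\) is read as a word of length one.
\item For a column with second coordinate \(h\), delete the initial letter
\(h\) from the words above it. Apply the induction hypothesis to the resulting
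code, and put \(h\) back in front of each word of the image.
\end{itemize}
In both cases, the vertex and the first letter of an image pair form a member
of the line from which it came. Members of different lines are distinct and
nonadjacent in \(\ov X\boxtimes H\). Therefore, if two image pairs from
different lines have \(x=x'\) or \(x\perp x'\), then their first letters
satisfy \(h\perp h'\). The image is thus an \(X\)-code, which proves the claim.

Let \(p\) and \(q\) be admissible for \(X\) and \(A\). Deleting the prefix
\(t^-\) turns the preimage of \((x,t)\) into an \(A\)-code. Consequently,
\[
\sum_{((x,a),s)\in\mathcal C}p(x)q(a)\mu^{-|s|}
\leq\sum_{(x,t)\in\mathcal D}p(x)\,\mu^{1-|t|}\leq\mu .
\]
Hence \((x,a)\mapsto p(x)q(a)/\mu\) is admissible for \(X\circ A\).
\end{proof}

\begin{corollary}
\label{corollary: lambda}
For \(\mu\geq\alpha_0\), the limit
\(\lambda_{H,\mu}(X)\coloneqq\lim_{m\to\infty}c_\mu(X^{\circ m})^{1/m}\)
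exists, and
\begin{align}
\label{eq: lambda}
\lambda_{H,\mu}(X)^m\leq c_\mu(X^{\circ m})\leq\mu\,\lambda_{H,\mu}(X)^m,
\qquad m\geq1.
\end{align}
The invariant \(\lambda_{H,\mu}\) is quasi-multiplicative with constant
\(\mu^2\), and \(\lambda_{H,\mu}(H)\leq\mu\). As a function of \(\mu\), the
value \(\lambda_{H,\mu}(X)\) is nondecreasing, upper semicontinuous, and
constant on \([\alpha_1,\infty)\).
\end{corollary}

\begin{proof}
By \eqref{eq: quasi}, the sequence \(c_\mu(X^{\circ m})\) is submultiplicative,
and it becomes supermultiplicative after division by \(\mu\). Fekete's lemma
gives the limit and \eqref{eq: lambda}. Combining \eqref{eq: quasi} with the
case \(m=1\) of \eqref{eq: lambda} gives the constant \(\mu^2\). The other
assertions follow from Lemma~\ref{lemma: c}. In particular,
\(\lambda_{H,\mu}(X)\) is the infimum of the upper semicontinuous functions
\(c_\mu(X^{\circ m})^{1/m}\).
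\end{proof}

\section{Simulation rate for lexicographic graph powers}
\label{section: duality}

\begin{theorem}[Duality]
\label{theorem: duality}
For every graph \(G\) and every noncomplete graph \(H\),
\begin{align}
\label{eq: duality}
R(G,H)=\max_{\alpha(H)\leq\mu\leq\alpha^*(H)}
\frac{\log\lambda_{H,\mu}(G)}{\log\mu}
=\max_f\frac{\log f(G)}{\log f(H)},
\end{align}
where \(f\) ranges over the quasi-multiplicative invariants.
\end{theorem}

\begin{proof}
Let \(\rho_0\) be the middle term of \eqref{eq: duality}. By
Corollary~\ref{corollary: lambda}, this maximum exists, and
\(\lambda_{H,\nu}(G)\leq\nu^{\rho_0}\) for all \(\nu\geq\alpha_0\).

\step{Lower bound.}
If \(G^{\circ m}\leq H^{\circ n}\) and \(f\) is quasi-multiplicative, then
\(f(G)^m\leq f(H)^n\). Thus \(R(G,H)\geq\log f(G)/\log f(H)\). Since
\(\lambda_{H,\mu}(H)\leq\mu\), a suitable choice \(f=\lambda_{H,\mu}\) makes
this ratio at least \(\rho_0\).

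\step{Upper bound.}
It remains to show that \(R(G,H)\leq\rho\) for every \(\rho>\rho_0\). Fix
\(\delta>0\) with \((1+\delta)\rho_0<\rho\). We first find an efficient cover
for each value of \(\mu\). We then combine these covers, choosing \(\mu\)
according to the number of channel levels already spent.

\step{Step 1: A cover for each \(\mu\).}
For an integer \(b\geq1\), let \(X=G^{\circ b}\) and
\(L=\lceil\log|X|/(\delta\log\alpha_0)\rceil\). We claim that, if \(b\) is
large enough, then for every \(\mu\in[\alpha_0,\alpha_1]\) there are a
fractional cover \((r_l,w_l)\) of \(X\) and integers \(0\leq k_l\leq L\) such
that
\begin{align}
\label{eq: cover}
X^{w_l}\leq H^{\circ k_l},\qquad\sum_lr_l\,\mu^{k_l-\rho b}\leq e^{-1}.
\end{align}
Put \(\nu=\mu^{1+\delta}\), and minimize \(\sum_lr_l\nu^{k_l}\) over the covers
that satisfy the first condition. By linear-programming duality, the minimum is
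\(\sum_xp(x)\) for some \(p\geq0\) such that \(\sum_xp(x)w(x)\leq\nu^k\)
whenever \(X^w\leq H^{\circ k}\) and \(k\leq L\). In particular, \(p\leq1\).

Consider the sum \(\sum p(x)\nu^{-|s|}\) over an \(X\)-code. The pairs with
words of a fixed length \(k\leq L\) form an independent set in
\(\ov X\boxtimes H^{\circ k}\), so by \eqref{eq: blow-up} they contribute at
most one. By \eqref{eq: Kraft}, applied at each vertex, the longer words
contribute at most \(|X|(\alpha_0/\nu)^L\leq1\) in total. Hence \(p/(L+2)\) is
\(\nu\)-admissible, and \eqref{eq: lambda} gives
\[
\sum_lr_l\,\mu^{k_l}\leq\sum_lr_l\,\nu^{k_l}\leq(L+2)\,c_\nu(X)
\leq(L+2)\,\mu^{(1+\delta)(1+\rho_0b)}.
\]
Since \(L=O(b)\) and \(\mu\geq2\), this proves \eqref{eq: cover} for all large
\(b\), uniformly in \(\mu\). Fix such a value of \(b\).

\step{Step 2: Comparison of the powers of \(H\).}
Apply Lemma~\ref{lemma: tau}(1) to an optimal fractional clique cover of \(H\),
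with all \(Y_l=K_1\). Apply it also to the cover of \(K_1\) by
\(E_{\alpha_0}\leq H\), with weight \(1/\alpha_0\). For every graph \(Y\), this
gives
\[
\alpha_0\,\tau(H^{\circ j}|Y)\leq\tau(H^{\circ(j+1)}|Y)
\leq\alpha_1\,\tau(H^{\circ j}|Y).
\]
Since \(\tau(H^{\circ n}|H^{\circ n})\leq1\), it follows that
\begin{align}
\label{eq: terminal}
\tau(H^{\circ j}|H^{\circ n})\leq
\max\bigl\{\alpha_0^{\,j-n},\alpha_1^{\,j-n}\bigr\},\qquad j,n\geq0.
\end{align}

\step{Step 3: Adaptive choice of \(\mu\).}
Choose \(\varepsilon>0\) with \(\varepsilon(\ln\alpha_1)^2(L+\rho b)^2\leq1\),
and define
\[
\psi(u)=\varepsilon^{-1}
\ln\bigl(\alpha_0^{\varepsilon u}+\alpha_1^{\varepsilon u}\bigr).
\]
Then \(\ln\alpha_0\leq\psi'\leq\ln\alpha_1\) and
\(0\leq\psi''\leq\varepsilon(\ln\alpha_1)^2\). Therefore,
\begin{align}
\label{eq: Taylor}
\psi(u+v)\leq\psi(u)+v\psi'(u)+\tfrac12,\qquad|v|\leq L+\rho b.
\end{align}
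We prove by induction on \(i\) that, for all \(j,n\geq0\),
\begin{align}
\label{eq: potential}
\tau(H^{\circ j}\circ X^{\circ i}\,|\,H^{\circ n})
\leq\exp\bigl(\psi(j+\rho bi-n)-\tfrac i2\bigr).
\end{align}
For \(i=0\), this follows from \eqref{eq: terminal}. For \(i\geq1\), put
\(u=j+\rho bi-n\), and take the cover \eqref{eq: cover} for
\(\mu=e^{\psi'(u)}\). Apply Lemma~\ref{lemma: tau}(1) to the first factor
\(X\). The induction hypothesis, \eqref{eq: Taylor}, and \eqref{eq: cover} give
\begin{align*}
\tau(H^{\circ j}\circ X^{\circ i}\,|\,H^{\circ n})
&\leq\sum_lr_l\exp\bigl(\psi(u+k_l-\rho b)-\tfrac{i-1}2\bigr)\\
&\leq\exp\bigl(\psi(u)+1-\tfrac i2\bigr)\sum_lr_l\,\mu^{k_l-\rho b}\\
&\leq\exp\bigl(\psi(u)-\tfrac i2\bigr).
\end{align*}

\step{Step 4: Conclusion.}
Take \(j=0\) and \(n=\lceil\rho bi\rceil\) in \eqref{eq: potential}. Its
right-hand side is at most \(\exp(\psi(0)-i/2)\), which is less than one for
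large \(i\). By Lemma~\ref{lemma: tau}(2),
\(R(G,H)\leq\lceil\rho bi\rceil/(bi)\), and the right-hand side tends to
\(\rho\).
\end{proof}

\begin{remark}
Step~3 is a discrete counterpart of Hopf's formula for Hamilton--Jacobi
equations with convex initial data \cite{Hopf65}. It is the reason that a
separate cover for each \(\mu\) suffices.
\end{remark}

\begin{theorem}[Computability]
\label{theorem: computability}
There is an algorithm that, given a graph \(G\), a noncomplete graph \(H\), and
a rational \(\varepsilon>0\), outputs a rational number within \(\varepsilon\)
of \(R(G,H)\).
\end{theorem}

\begin{proof}
Let \(\nu>\alpha_0\) be rational. In the definition of \(c_\nu(X)\), keep only
the codes whose words have length at most \(L\). This gives a finite linear
program. As in Step~1 above, its value lies between \(c_\nu(X)\) and
\(\bigl(1+|X|(\alpha_0/\nu)^L\bigr)c_\nu(X)\). Hence \(c_\nu(X)\) can be
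computed to any accuracy. By \eqref{eq: lambda}, so can \(\lambda_{H,\nu}(G)\).

For a rational \(\delta>0\), choose rational numbers
\(\alpha_0=\nu_0<\nu_1<\cdots<\nu_k\), where \(k\geq1\), \(\nu_k\geq\alpha_1\),
and \(\nu_i\leq\nu_{i-1}^{1+\delta}\). Put
\(\rho=\max_{i\geq1}\log\lambda_{H,\nu_i}(G)/\log\nu_i\). By
Theorem~\ref{theorem: duality} and monotonicity in \(\mu\), we have
\(\rho\leq R(G,H)\leq(1+\delta)\rho\). Since \(\rho\leq\log_2|G|\), the error
is at most \(\delta\log_2|G|\).
\end{proof}

We next show that quasi-multiplicative invariants cannot be replaced by
multiplicative ones in Theorem~\ref{theorem: duality}. The construction uses a
standard first-moment estimate for strong products of random graphs; compare
\cite{AlonL06}.

\begin{theorem}[Reversal of the factors]
\label{theorem: reversal}
For every integer \(k\geq2\) and every \(\varepsilon>0\), there are noncomplete
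graphs \(A_1,\ldots,A_k\) such that \(G=A_1\circ\cdots\circ A_k\) and
\(H=A_k\circ\cdots\circ A_1\) satisfy
\[
k-1-\varepsilon\leq R(G,H)\leq k-1.
\]
Every invariant that is multiplicative under lexicographic products takes the
same value on \(G\) and \(H\), and so yields only the bound \(R(G,H)\geq1\).
\end{theorem}

\begin{proof}
The word \((1\,2\cdots k)^m\) is a subsequence of
\((k\cdots2\,1)^{(k-1)m+1}\). The upper bound therefore follows from
Lemma~\ref{lemma: basic}(1).

For the lower bound, let \(A_1,\ldots,A_k\) be independent uniformly random
graphs on \(v\) labeled vertices. With probability tending to one, they are
noncomplete and their clique and independence numbers are \(O(\log v)\). Let
\(i\neq j\), and consider \(s\) vertices of \(\ov{A_i}\boxtimes A_j\) in
distinct rows and distinct columns. They are independent with probability
\((3/4)^{\binom s2}\), and there are at most \(v^{2s}\) such sets. With
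probability tending to one, none of them is independent for
\(s=\lceil10\log_2v\rceil\). By K\H{o}nig's theorem, every independent set is
then covered by fewer than \(s\) rows and columns, and it has \(O(\log v)\)
elements in each. We may thus fix the graphs so that, for some
\(D=O(\log^2v)\),
\[
\alpha(A_i),\ \alpha(\ov{A_i})\leq D,\qquad
\alpha(\ov{A_i}\boxtimes A_i)\leq vD,\qquad
\alpha(\ov{A_i}\boxtimes A_j)\leq D\quad(i\neq j).
\]

Apply \eqref{eq: crude} repeatedly to
\(\ov G^{\,\circ m}\boxtimes H^{\circ n}\), regarded as the strong product of
lexicographic products of \(km\) and \(kn\) factors. Each application removes
the leading factor on one side, at a cost of at most \(D\), or at most \(vD\)
if the two leading factors have the same index. Once one side is exhausted,
each remaining factor costs at most \(D\). The factors in positions \(i\) and
\(j\) have the same index exactly when \(i+j\equiv1\pmod k\), and each
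application increases \(i+j\) by one. The larger cost therefore occurs at most
\(m+n\) times, and
\[
\alpha\bigl(\ov G^{\,\circ m}\boxtimes H^{\circ n}\bigr)\leq(vD^k)^{m+n}.
\]
If \(G^{\circ m}\leq H^{\circ n}\), then \eqref{eq: blow-up} shows that the
left-hand side is at least \(v^{km}\). Hence
\(1+R(G,H)\geq k\log v/\log(vD^k)\), which tends to \(k\) as \(v\to\infty\).
\end{proof}

\section{Independence number for strong products of two lexicographic powers}
\label{section: two factors}

Let \(F\) and \(H\) be graphs. Let \(y\) and \(z\) be positive functions on the
nonempty subsets of \(V(H)\) and \(V(F)\), respectively. For a line system
\(\mathcal L\) in \(F\boxtimes H\), put
\[
\operatorname{val}(\mathcal L)=\sum_{\text{rows }\{u\}\times W}y(W)
+\sum_{\text{columns }U\times\{w\}}z(U).
\]

\begin{definition}
The set \(\mathcal F(F,H)\) consists of the pairs \((\gamma,\mu)\) of positive
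numbers for which there are positive functions \(y,z\) such that, for all
nonempty \(U\subseteq V(F)\) and \(W\subseteq V(H)\),
\begin{equation}
\label{eq: system}
\begin{aligned}
\operatorname{val}(\mathcal L)&\leq\gamma\,y(W)
&&\text{for every line system }\mathcal L\text{ within }V(F)\times W,\\
\operatorname{val}(\mathcal L)&\leq\mu\,z(U)
&&\text{for every line system }\mathcal L\text{ within }U\times V(H).
\end{aligned}
\end{equation}
\end{definition}

\begin{theorem}[Two strong factors]
\label{theorem: two factors}
For all graphs \(F,H\) and all integers \(a,b\geq1\),
\begin{align}
\label{eq: two factors}
\lim_{k\to\infty}\alpha\bigl(F^{\circ ak}\boxtimes H^{\circ bk}\bigr)^{1/k}
=\inf_{(\gamma,\mu)\in\mathcal F(F,H)}\gamma^a\mu^b.
\end{align}
This number is algebraic, and it can be computed exactly from \(F,H,a,b\).
\end{theorem}

\begin{proof}
Put \(N(m,n)=\alpha(F^{\circ m}\boxtimes H^{\circ n})\). By
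\eqref{eq: supermultiplicative}, \(\ln N\) is superadditive. Hence
\(\ell=\lim_kk^{-1}\ln N(ak,bk)\) exists and equals the supremum. It is finite
since \(N(m,n)\leq|F|^m|H|^n\).

\step{Step 1: Upper bounds from solutions of \eqref{eq: system}.}
Let \((\gamma,\mu)\in\mathcal F(F,H)\), with functions \(y,z\). A system of
\(\alpha(F)\) full rows gives \(\gamma\geq\alpha(F)\), and similarly
\(\mu\geq\alpha(H)\). We claim that, for some constant \(K\) and all
\(m,n\geq0\),
\begin{align*}
\alpha\bigl(F^{\circ m}\boxtimes(H[W]\circ H^{\circ n})\bigr)
&\leq K\,y(W)\,\gamma^m\mu^n,\\
\alpha\bigl((F[U]\circ F^{\circ m})\boxtimes H^{\circ n}\bigr)
&\leq K\,z(U)\,\gamma^m\mu^n.
\end{align*}
Choose \(K\) so that the first inequality holds for \(m=0\) and the second for
\(n=0\), and use induction on \(m+n\). For \(m\geq1\), apply
Proposition~\ref{proposition: recursion} with outer factors \(F\) and \(H[W]\).
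It bounds the first left-hand side by
\(K\gamma^{m-1}\mu^n\operatorname{val}(\mathcal L)\) for a line system within
\(V(F)\times W\), and \eqref{eq: system} completes the step. The second
inequality is symmetric. Consequently, \(N(m,n)=O(\gamma^m\mu^n)\), and
\(e^\ell\leq\gamma^a\mu^b\).

\step{Step 2: Solutions of \eqref{eq: system} from upper bounds.}
Suppose that \(N(m,n)\leq\gamma_0^m\mu_0^n\) for all \(m,n\geq0\), and let
\(\gamma>\gamma_0\) and \(\mu>\mu_0\). We show that
\((\gamma,\mu)\in\mathcal F(F,H)\).

Consider finite sets of pairs \((s,t)\), where \(s\) is a word over \(V(F)\)
and \(t\) is a word over \(V(H)\), in which any two distinct pairs satisfy
\(s\perp s'\) or \(t\perp t'\). The weight of such a set is
\(\sum\gamma^{-|s|}\mu^{-|t|}\). It is at most
\(\sum_{m,n}N(m,n)\gamma^{-m}\mu^{-n}<\infty\). Let \(y(W)/\mu\) be the
supremum of the weights of the sets in which every \(t\) starts with a letter
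of \(W\). Let \(z(U)/\gamma\) be the supremum for the sets in which every \(s\)
starts with a letter of \(U\).

Let \(\mathcal L\) be a line system within \(V(F)\times W\). For a row
\(\{u\}\times W'\), take a set counted by \(y(W')\) and put \(u\) in front of
each \(s\). For a column \(U'\times\{w\}\), take a set counted by \(z(U')\) and
put \(w\) in front of each \(t\). Pairs from different lines are separated by
their first letters, so the union is a set counted by \(y(W)\). Passing to
suprema gives \(\operatorname{val}(\mathcal L)/(\gamma\mu)\leq y(W)/\mu\). This
is the first condition in \eqref{eq: system}, and the second is symmetric.

\step{Step 3: A supporting linear function.}
For \(P=(m,n)\), put \(d(P)=an-bm\) and \(g(P)=\ln N(m,n)-\ell m/a\). The
function \(g\) is superadditive. If \(d(P)=0\), then
\(a\ln N(m,n)\leq\ln N(am,bm)\leq m\ell\), so \(g(P)\leq0\). If
\(d(P)>0>d(P')\), then \(d\) vanishes at \(|d(P')|P+d(P)P'\), and
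superadditivity gives
\[
\frac{g(P)}{d(P)}\leq\frac{g(P')}{d(P')}.
\]
Hence there is a real \(\theta\) with \(g(P)\leq\theta\,d(P)\) for all \(P\).
Equivalently, \(N(m,n)\leq\gamma_0^m\mu_0^n\), where
\(\ln\gamma_0=\ell/a-\theta b\) and \(\ln\mu_0=\theta a\). Since
\(\gamma_0^a\mu_0^b=e^\ell\), Steps~1 and~2 prove \eqref{eq: two factors}.

\step{Step 4: Algebraicity.}
The system \eqref{eq: system} is a finite, explicit list of polynomial
inequalities with integer coefficients. The infimum is therefore defined by a
first-order formula over the real numbers. By the Tarski--Seidenberg theorem
\cite{BasuPR06}, it is algebraic and can be computed exactly.
\end{proof}

\begin{corollary}[Vertex-transitive sources]
\label{corollary: transitive}
Let \(G\) be vertex-transitive and \(H\) noncomplete. For integers
\(a,b\geq1\),
\begin{align}
\label{eq: criterion}
R(G,H)\leq\frac ba\iff
\lim_{k\to\infty}
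\alpha\bigl(\ov G^{\,\circ ak}\boxtimes H^{\circ bk}\bigr)^{1/k}\geq|G|^a.
\end{align}
In particular, it is decidable whether \(R(G,H)\leq b/a\).
\end{corollary}

\begin{proof}
Let \(N(m,n)=\alpha(\ov G^{\,\circ m}\boxtimes H^{\circ n})\). By
\eqref{eq: supermultiplicative}, and by partitioning an independent set
according to the last letter,
\[
2N(m,n)\leq N(m,n+1)\leq|H|\,N(m,n).
\]
The right-hand condition in \eqref{eq: criterion} is therefore equivalent to
\(N(ak,n_k)\geq|G|^{ak}\) for some sequence \(n_k=bk+o(k)\). If
\(R(G,H)\leq b/a\), then \(G^{\circ ak}\leq H^{\circ n_k}\) for such a
sequence, and \eqref{eq: blow-up} gives the condition. Conversely,
\(G^{\circ ak}\) is vertex-transitive, so the condition and Items~3 and~2 of
Lemma~\ref{lemma: tau} give \(R(G,H)\leq n_k/(ak)\). Decidability follows from
Theorem~\ref{theorem: two factors}.
\end{proof}

For odd cycles, the recursion in Proposition~\ref{proposition: recursion} has
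only three terms.

\begin{lemma}
\label{lemma: three terms}
Let each of \(F\) and \(H\) be an odd cycle of length at least five or the
complement of one. For all graphs \(A,B\), the number
\(\alpha\bigl((F\circ A)\boxtimes(H\circ B)\bigr)\) is the largest of
\[
\alpha(F\boxtimes H)\,\alpha(A\boxtimes B),\qquad
\alpha(F)\,\alpha\bigl(A\boxtimes(H\circ B)\bigr),\qquad
\alpha(H)\,\alpha\bigl((F\circ A)\boxtimes B\bigr).
\]
\end{lemma}

\begin{proof}
Each term is a lower bound by \eqref{eq: supermultiplicative}, with \(K_1\) as
an outer factor for the last two. Conversely, let \(I\) be an independent set
with shadow \(S\). All proper induced subgraphs of \(F\) and \(H\) are perfect.
If some vertex \(u\) of \(F\) does not occur in \(S\), then
\(F-u\leq E_{\alpha(F)}\), so \(|I|\) is at most the second term. Similarly,
\(|I|\) is at most the third term if some vertex of \(H\) does not occur.

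Suppose that all vertices occur. No component of \(S\) is a full row
\(\{u\}\times V(H)\), since a pair \((u',w)\in S\) with \(u'\sim u\) would
belong to that component. Likewise, none is a full column. Each component
\(\Gamma\) is thus perfect, and by Lemma~\ref{lemma: basic} it carries at most
\(\alpha(\Gamma)\,\alpha(A\boxtimes B)\) elements of \(I\). Since
\(\sum_\Gamma\alpha(\Gamma)\leq\alpha(F\boxtimes H)\), the first term bounds
\(|I|\).
\end{proof}

We use the following known value. For \(a,b\geq2\),
\begin{align}
\label{eq: Hales}
\alpha\bigl(\ov{C_{2a+1}}\boxtimes C_{2b+1}\bigr)
=\min\bigl\{2b+1,\ 2b+\lfloor b/a\rfloor\bigr\}.
\end{align}
This is the formula of Hales and of Badalyan and Markosyan for a product of two
fraction graphs, applied to the fractions \((2a+1)/a\) and \((2b+1)/2\); see
\cite{Hales73} and \cite[Theorem~6.5]{deBoerBZ24}.

\begin{theorem}[Odd cycles]
\label{theorem: odd cycles}
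For all integers \(a,b\geq2\),
\[
R(C_{2a+1},C_{2b+1})=
\begin{cases}
\log\bigl(a+\frac12\bigr)\big/\log\bigl(b+\frac12\bigr),&a\leq b,\\[2pt]
\log\bigl(a+\frac12\bigr)\big/\log b,&a>b.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let \(g=1+\frac1{2b}\) if \(a\leq b\), and let \(g=1\) otherwise.
Lemma~\ref{lemma: three terms}, \eqref{eq: Hales}, and induction give
\[
\alpha\bigl(\ov{C_{2a+1}}^{\,\circ m}\boxtimes C_{2b+1}^{\circ n}\bigr)
=2^m\,b^n\,g^{\min\{m,n\}}.
\]
By Corollary~\ref{corollary: transitive}, the rate is the unique solution
\(\rho\) of \(2b^\rho g^{\min\{1,\rho\}}=2a+1\).
\end{proof}

\section{Undecidability for lexicographic graph powers}
\label{section: undecidability}

Theorem~\ref{theorem: computability} shows that the inequality \(R(G,H)>1\) can
be verified whenever it holds. We now prove that its negation cannot.

\begin{theorem}[Undecidability]
\label{theorem: undecidability}
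No algorithm decides, given a graph \(G\) and a noncomplete graph \(H\),
whether \(R(G,H)\leq1\). This remains true when both graphs are built from
\(C_5\) and \(C_7\) by disjoint unions, joins, and lexicographic products.
\end{theorem}

The proof rests on the undecidability of the emptiness problem for
probabilistic automata \cite{Paz71,CondonL89}; see \cite{Rote24} for
self-contained proofs. An instance consists of rational row-stochastic
\(d\times d\) matrices \(M_1,\ldots,M_{r-1}\), a rational probability row
vector \(\mathbf u\), a column vector \(\mathbf f\in\{0,1\}^d\), and a rational
number \(q\in(0,1)\). For a word \(w\), let \(M_w\) be the corresponding
product of matrices, and call \(w\) \emph{accepted} if
\(\mathbf uM_w\mathbf f>q\). It is undecidable whether some word is accepted.
We add a rank-one matrix that restarts the automaton, a device due to Blondel
and Tsitsiklis \cite{BlondelT00}.

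For a word \(s\) over \(\{5,7\}\), let \(C(s)\) be the lexicographic product of
the cycles with the listed lengths, in order. Inside words, \(5^j\) denotes a
run of \(j\) letters. Define
\[
\pi(5)=\tfrac94,\qquad\pi(7)=\tfrac{13}4,\qquad
\bar\pi(5)=\tfrac{20}9,\qquad\bar\pi(7)=\tfrac{28}{13},\qquad
\eta=\tfrac{63}{65}.
\]
Extend \(\pi\) and \(\bar\pi\) multiplicatively to words, so that
\(\pi(s)\bar\pi(s)=|C(s)|\), and put
\[
\Phi(s,Y)=\frac{\alpha\bigl(\ov{C(s)}\boxtimes Y\bigr)}{\bar\pi(s)}.
\]
The next lemma shows that each error in aligning two words costs a factor of
\(\eta\).

\begin{lemma}
\label{lemma: alignment}
Let \(s,t\) be words over \(\{5,7\}\), and let \(Y,Y_1,Y_2\) be graphs.
\begin{enumerate}
\item There are an integer \(e\geq0\) and a suffix \(s'\) of \(s\), with
\(|s|-|s'|\leq|t|+e\), such that
\[
\Phi(s,C(t)\circ Y)\leq\eta^e\,\pi(t)\,\Phi(s',Y),
\]
and \(s=ts'\) if \(e=0\).
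\item \(\Phi(s,Y_1+Y_2)=\Phi(s,Y_1)+\Phi(s,Y_2)\), and
\(\Phi(s,Y_1\vee Y_2)=\max_i\Phi(s,Y_i)\).
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq: Hales}, the ratio
\(\alpha(\ov{C_a}\boxtimes C_b)/(\bar\pi(a)\pi(b))\) is \(1\) for \(a=b\), is
\(\frac{63}{65}\) for \((a,b)=(5,7)\), and is \(\frac{52}{63}\) for
\((a,b)=(7,5)\). The ratios \(\alpha(C_a)/\pi(a)\) and
\(\alpha(\ov{C_a})/\bar\pi(a)\) are \(\frac89\), \(\frac{12}{13}\),
\(\frac9{10}\), and \(\frac{13}{14}\), all of which are less than \(\eta\).

As long as both words are nonempty, Lemma~\ref{lemma: three terms} removes the
first letter of one or both of them. The normalized factor is \(1\) if two
equal letters are removed, and it is at most \(\eta\) in every other case. If
\(s\) is exhausted first, each remaining letter of \(t\) is removed with a
factor of at most \(\eta\), by the multiplicativity of \(\alpha\). Stop when
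\(t\) is exhausted, and let \(e\) count the steps that do not remove two equal
letters.

(2) Additivity is clear. For the join, use induction on \(|s|\); the case of
the empty word is clear. Write \(\ov{C(s)}=F\circ A\), where \(F\) is
\(\ov{C_5}\) or \(\ov{C_7}\), and let \(I\) be independent in
\((F\circ A)\boxtimes(Y_1\vee Y_2)\). Two elements of \(I\) with adjacent
\(F\)-coordinates must use the same \(Y_i\). If all the vertices of \(F\)
occur, then \(I\) uses only one \(Y_i\), because \(F\) is connected. Otherwise,
the vertices that occur induce a perfect graph, and
\[
|I|\leq\alpha(F)\,\alpha\bigl(A\boxtimes(Y_1\vee Y_2)\bigr)
=\alpha(F)\max_i\alpha(A\boxtimes Y_i)
\leq\max_i\alpha\bigl((F\circ A)\boxtimes Y_i\bigr).
\]
The reverse inequality follows from \(Y_i\leq Y_1\vee Y_2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem: undecidability}]
From an instance of the emptiness problem, we construct \(G\) and \(H\) such
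that \(R(G,H)\leq1\) if and only if no word is accepted.

\step{Step 1: Construction.}
By adding unreachable states, assume that \(d>r\). Let \(\delta=10^{-3}\) and
\(\beta=(1+\delta)/(1-\delta)\), so that \(\eta\beta^6\leq1\). Define
\[
\mathbf v=(1+\delta q)\one-\delta\mathbf f,\qquad M_r=\mathbf v\mathbf u.
\]
The entries of \(\mathbf v\), and the row sums of all the matrices
\(M_\sigma\), lie in \([1-\delta,1+\delta]\). A word \(w\) over \([r-1]\) is
accepted if and only if \(\mathbf uM_w\mathbf v<1\). Choose an integer
\(c\geq1\) such that all the numbers
\[
Q_\sigma(i,j)=c\,M_\sigma(i,j)\,\pi(5)^{i-j},\qquad\sigma\in[r],\quad i,j\in[d],
\]
are integers. For \(\sigma\in[r]\) and \(i\in[d]\), define words \(b_\sigma\)
and \(h_{i,\sigma}\) by
\[
b_\sigma=5^d\,7\,5^\sigma\,7\,5^{r+1-\sigma}\,7=5^i\,h_{i,\sigma}.
\]
All the words \(b_\sigma\) have the same length \(\ell\) and the same value
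\(P=\pi(b_\sigma)>1\). Finally, let
\[
G_0=\bigvee_{\sigma}C(b_\sigma),\qquad G=cG_0,\qquad
H=\bigvee_{i,\sigma}\Bigl[C(h_{i,\sigma})\circ
\sum_{j}Q_\sigma(i,j)\,C(5^j)\Bigr].
\]
These graphs are of the stated form, and \(H\) is not complete. Informally,
being in state \(i\) means having transmitted \(i\) letters of the next block
\(b_\sigma\).

\step{Step 2: If no word is accepted, then \(R(G,H)\leq1\).}
Split a word \(w\) over \([r]\) at the occurrences of \(r\). If \(r\) occurs,
then \(M_w\one\) is a vector \(M_{w_0}\mathbf v\) multiplied by scalars
\(\mathbf uM_{w_i}\mathbf v\geq1\), where the words \(w_i\) avoid \(r\).
Otherwise, \(M_w\one=\one\). In both cases, \(M_w\one\geq(1-\delta)\one\).

For a nonzero row vector \(\mathbf a\) of nonnegative integers, let
\[
Y(\mathbf a,n)=\Bigl(\sum_ia_i\,C(5^i)\Bigr)\circ H^{\circ n}.
\]
The definition of \(H\) gives
\(C(b_\sigma)\circ\sum_jQ_\sigma(i,j)C(5^j)\leq C(5^i)\circ H\). Summing over
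\(i\) with multiplicities \(a_i\), and using Lemma~\ref{lemma: basic}(2), gives
\[
C(b_\sigma)\circ Y(\mathbf aQ_\sigma,n-1)\leq Y(\mathbf a,n),\qquad\sigma\in[r].
\]
By Lemma~\ref{lemma: basic}(3) and induction on \(n\), it follows that
\(G_0^{\circ n}\circ E_b\leq Y(\mathbf a,n)\) whenever
\(\mathbf aQ_w\one\geq b\) for all \(w\in[r]^n\).

Now \(Q_w(i,j)=c^nM_w(i,j)\pi(5)^{i-j}\). Hence this condition holds with
\(b=c^n\) and \(\mathbf a=(\lceil\pi(5)^d\rceil,0,\ldots,0)\). Since
\(\mathbf a\) does not depend on \(n\), there is an \(n_0\) with
\(Y(\mathbf a,n)\leq H^{\circ(n+n_0)}\) for all \(n\). Moving the factors
\(E_c\) to the left, by Lemma~\ref{lemma: basic}(2), we obtain
\[
G^{\circ n}\circ E_{c^n}\leq E_{c^n}\circ G_0^{\circ n}\circ E_{c^n}
\leq E_{c^n}\circ H^{\circ(n+n_0)}.
\]
Lemma~\ref{lemma: catalyst} gives \(R(G,H)\leq(n+n_0)/n\) for all \(n\geq1\).

\step{Step 3: A potential for an accepted word.}
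Suppose that \(w\) is accepted, and put
\(\theta=\mathbf uM_w\mathbf v\in[1-\delta,1)\). For \(k\geq1\), let
\(\sigma_1\cdots\sigma_m\) consist of \(k\) repetitions of the word \(wr\), so
that \(m=k(|w|+1)\). Let \(s=b_{\sigma_1}\cdots b_{\sigma_m}\), and let \(s_p\)
be \(s\) without its first \(p\) letters, where \(0\leq p\leq m\ell\).

Call \(p\) \emph{aligned} if \(p=t\ell+i\) with \(0\leq t<m\) and \(i\in[d]\).
The three letters \(7\) in \(h_{i,\sigma}\) are separated by two runs of length
at most \(r\). Since \(d>r\), such a triple in \(s\) must lie in a single
block. Therefore,
\begin{equation}
\label{eq: synchronization}
h_{i,\sigma}\text{ is a prefix of }s_p\ \Longrightarrow\
p=t\ell+i\text{ and }\sigma=\sigma_{t+1}\text{ for some }0\leq t<m.
\end{equation}

For \(0\leq t\leq m\), let
\(\mathbf g_t=M_{\sigma_{t+1}}\cdots M_{\sigma_m}\one\), and let \(k_t\) be the
number of letters \(r\) among \(\sigma_{t+1},\ldots,\sigma_m\). We have
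\(\mathbf g_m=\one\). For \(t<m\), we have
\(\mathbf g_t=\theta^{k_t-1}M_{w'}\mathbf v\) for a suffix \(w'\) of \(w\).
Hence, in all cases,
\begin{align}
\label{eq: g}
\beta^{-1}\theta^{k_t}\leq\mathbf g_t(i)\leq\beta\,\theta^{k_t},\qquad i\in[d].
\end{align}
Define
\[
T(p)=\theta^{k_{\lfloor p/\ell\rfloor}},\qquad
V(p)=\begin{cases}
\mathbf g_t(i),&p=t\ell+i\text{ is aligned},\\
\beta^{-1}T(p),&\text{otherwise}.
\end{cases}
\]
Then \(\beta^{-1}T\leq V\leq\beta T\). Since \(\theta^{-1}\leq\beta\), we also
have \(T(p)\leq T(p')\leq\beta^jT(p)\) whenever \(p\leq p'\leq p+j\ell\) for an
integer \(j\).

\step{Step 4: The potential bounds all independent sets.}
We prove by induction on \(n\) that, for every \(p\),
\begin{align}
\label{eq: soundness}
\Phi(s_p,H^{\circ n})\leq\beta\,V(p)\,(cP)^n.
\end{align}
For \(n=0\), we use \(T(m\ell)=1\) to get
\[
\Phi(s_p,K_1)\leq\eta^{m\ell-p}\leq\beta^{-(m\ell-p)}\leq T(p)\leq\beta V(p).
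\]

Let \(n\geq1\). By Lemma~\ref{lemma: alignment}(2), the left-hand side of
\eqref{eq: soundness} is attained on one term \((i,\sigma)\) of the join that
defines the first factor \(H\). Apply Lemma~\ref{lemma: alignment}(1) to
\(h_{i,\sigma}\), obtaining an exponent \(e\). Then expand the disjoint union,
and apply the lemma to each word \(5^j\), obtaining an exponent \(e_j\) and a
position \(p_j\) with
\[
p\leq p_j\leq p+2\ell+e+e_j.
\]
We have \(\pi(h_{i,\sigma})\,Q_\sigma(i,j)\,\pi(5^j)=cP\,M_\sigma(i,j)\). By
the induction hypothesis, it thus suffices to prove that
\begin{align}
\label{eq: one step}
\sum_jM_\sigma(i,j)\,\eta^{e+e_j}\,V(p_j)\leq V(p).
\end{align}
Whenever \(e+e_j\geq1\), the inequality \(\eta\beta^6\leq1\) gives
\begin{align}
\label{eq: error}
\eta^{e+e_j}V(p_j)\leq(\eta\beta)^{e+e_j}\beta^3\,T(p)
\leq\eta\beta^4\,T(p)\leq\beta^{-2}\,T(p).
\end{align}

If \(e\geq1\), then the sum in \eqref{eq: one step} is at most
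\((1+\delta)\beta^{-2}T(p)\leq\beta^{-1}T(p)\leq V(p)\).

If \(e=0\), then \eqref{eq: synchronization} gives \(p=t\ell+i\) and
\(\sigma=\sigma_{t+1}\). When \(e_j=0\), the position \(p_j=(t+1)\ell+j\) is
aligned, and \(V(p_j)=\mathbf g_{t+1}(j)\). When \(e_j\geq1\), \eqref{eq: error}
and \eqref{eq: g} give
\(\eta^{e_j}V(p_j)\leq\beta^{-1}\theta^{k_{t+1}}\leq\mathbf g_{t+1}(j)\). The
sum in \eqref{eq: one step} is therefore at most
\[
\bigl(M_{\sigma_{t+1}}\mathbf g_{t+1}\bigr)(i)=\mathbf g_t(i)=V(p).
\]
This proves \eqref{eq: soundness}.

\step{Step 5: If a word is accepted, then \(R(G,H)>1\).}
By Lemma~\ref{lemma: basic}, \(C(s)\circ E_{c^m}\leq G^{\circ m}\). Hence, if
\(G^{\circ m}\leq H^{\circ n}\), then \eqref{eq: blow-up} and the case \(p=0\)
of \eqref{eq: soundness} give
\[
(cP)^m=\frac{c^m\,|C(s)|}{\bar\pi(s)}\leq\Phi(s,H^{\circ n})\leq\theta^k(cP)^n.
\]
Taking logarithms and letting \(k\to\infty\) yields
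\[
R(G,H)\geq1+\frac{\log(1/\theta)}{(|w|+1)\log(cP)}>1.\qedhere
\]
\end{proof}

\section{An open problem on three strong factors}
\label{section: open problem}

For a graph \(G\) and an integer \(k\geq1\), define
\[
\Theta_k(G)\coloneqq\lim_{m\to\infty}
\alpha\bigl((G^{\circ m})^{\boxtimes k}\bigr)^{1/(km)}.
\]
Concatenating independent sets shows that the limit exists and is at least
\(\alpha(G^{\boxtimes k})^{1/k}\). It is at most \(\Theta(G)\), by the identity
\(\Theta(G^{\circ m})=\Theta(G)^m\) from \cite{Sason26}. Hence
\(\Theta_k(G)\to\Theta(G)\) as \(k\to\infty\). The first term,
\(\Theta_1(G)=\alpha(G)\), is an integer. By
Theorem~\ref{theorem: two factors}, the second term is an algebraic number that
can be computed exactly.

Is \(\Theta_3(G)\) always algebraic, and can it be computed from \(G\) to any
prescribed accuracy? The proof of Theorem~\ref{theorem: two factors} does not
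extend directly. With three factors, a connected component of a shadow need not
have a constant coordinate, so Lemma~\ref{lemma: lines} no longer reduces the
problem to finitely many states.

\end{document}
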